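\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\dle}{\mathrel{\dot{\le}}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Optimal Error Exponents for Active Nonparametric Two-Sample Testing by Deadline Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study active sequential two-sample testing with $K$ data sources on a standard Borel space. Known optimality results for such problems concern the expected stopping time. We ask for the error exponents: as the level $\alpha$ tends to zero with $K$ fixed, how fast can the probability of not having rejected after $t\log(1/\alpha)$ samples vanish? With several sources, no test is best for all alternatives, so the task is to describe the possible trade-offs.

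Our main result is a necessary and sufficient condition for one test to guarantee prescribed exponents at every source, horizon, and pair of distributions that are not mutually singular, whatever the other sources do. Whenever it holds, betting on each source and sampling by earliest deadline attains the guarantee. If all sources are i.i.d., the condition remains sufficient, and it is necessary up to one factor of $\alpha$ in the error probability. In the i.i.d.\ model we also obtain an exact trade-off. A test can retain a fraction $\rho\in(0,1]$ of the single-source exponents on all instances, at all horizons stretched by a factor $a$, if and only if $a\ge1+(K-1)\rho$. Consequently, matching the worst-case exponent of a test that knows the alternative, but not its location, costs a factor of exactly $2-1/K$ in sample size with adaptive sampling, and exactly $K$ without it.
\end{abstract}

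\section{Introduction}
A decision-maker with several data sources can shorten an experiment by concentrating on the source that appears most informative. Chernoff \cite{Chernoff} quantified this gain for parametric models. Hsu and Shekhar \cite{HS} posed the corresponding question for nonparametric two-sample testing. They combined testing by betting \cite{SR} with vanishing greedy exploration and bounded the expected stopping time, given a lower bound on the gap between the two best sources. Sandoval et al.\ \cite{SWJ} obtained the optimal leading constant for multi-armed betting with finite-dimensional portfolios. Ramdas \cite{Ramdas} attained the optimal growth rate for one two-sample source on a standard Borel space, and Degenne and Serr\'e \cite{DS} studied optimal first-order rates in general models.

However, these optimality results describe how long a test typically runs. They do not determine how likely it is to fail within a given budget. For one source on a finite alphabet, that question is answered by the error exponents of Hoeffding \cite{Hoeffding} and Gutman \cite{Gutman}; see also \cite[Thm.~10.2]{Ramdas}. Much less is known under adaptive sampling. For finitely many known hypotheses, there are upper and lower bounds at a fixed horizon \cite{NAV}, results in a Stein-type regime \cite{KNM}, and an exact region when the expected sample size is constrained \cite{HW}. For certifying a positive Gaussian arm, Li et al.\ \cite{HTG} prove exponential failure bounds, with sample complexity optimal up to a factor $O(\log K)$ when one arm is positive.

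The distinction matters in practice. A platform that compares two policies over $K$ user segments has limited traffic, and wants to know the chance of missing a real effect before the traffic runs out. A greedy rule may spend nearly all of it on a segment that looked promising by chance.

We keep the model of \cite{HS}. Each source produces pairs from two unknown distributions, one source is sampled per time slot, and the global null says that the two distributions agree at every source. We measure a level-$\alpha$ test by the power of $\alpha$ at which $\PP(\tau>t\log(1/\alpha))$ vanishes, where $\tau$ is its rejection time. Let $F_\nu(t)$ be the best such exponent for a single source with law $\nu$.

Our results are as follows. First, we characterize all source-wise exponent guarantees that can hold simultaneously, for pairs that are not mutually singular (Theorem~\ref{thm:region}). The characterization is exact when a guarantee for one source must hold regardless of the other data streams. It is exact up to one factor of $\alpha$ when those streams are i.i.d. Second, in the i.i.d.\ model, the exponent $\rho\sum_kF_{\nu_k}(t)$, with $0<\rho\le1$, can be reached by horizon $at$ for all instances and all $t$ if and only if $a\ge1+(K-1)\rho$ (Theorem~\ref{thm:tradeoff}). A test that knows such a pair law $\nu$, but neither its location nor the other laws, can guarantee exactly $F_\nu(t)/K$. Knowing nothing therefore costs a factor $2-1/K$, against $K$ for passive sampling (Corollary~\ref{co:gain}). In fixed-budget best-arm identification, by contrast, the analogous cost grows at least like $\log K$ \cite{CL,Degenne}. Third, the optimal expected stopping time has a severe price. Every test that attains it has exponent zero, provided that one source is null and nondegenerate and no pair is mutually singular (Corollary~\ref{co:fragile}). This parallels the fragility of regret-optimal bandit algorithms found by Fan and Glynn \cite{FG}.

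Our stopping rule is built from known parts: the product bets of Turner et al.\ \cite{TLG}, also used in \cite{Ramdas}, and Fisher's method of combining $p$-values. The new step is the selection rule. We convert the desired exponents into a deadline for each source and serve the earliest deadline, as in real-time scheduling \cite{LL}. A deterministic argument shows that if the deadlines cannot all be met, then enough evidence to reject has already been collected. As in \cite{HTG}, failure probabilities of independent sources are then multiplied.

We are not aware of an earlier exact description of these exponents, even for binary observations.

\section{Problem Formulation}
The number of sources $K$ is fixed. We write $[K]=\{1,\ldots,K\}$ and $\ell=\log(1/\alpha)$.

\subsection{Statistical model and hypotheses}
Let $\mathcal X$ be a standard Borel space with at least two points. A \emph{pair law} is a product $\nu=P\times Q$ of distributions on $\mathcal X$. It is \emph{null} if $P=Q$, and \emph{overlapping} if $P$ and $Q$ are not mutually singular. Let $\mathcal P$ be the set of pair laws and $\mathcal O$ the set of overlapping ones.

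Source $k$ holds a stream $Z_{k,1},Z_{k,2},\ldots\in\mathcal X^2$, and its $m$th selection reveals $Z_{k,m}$. Under an \emph{instance} $\bnu=(\nu_1,\ldots,\nu_K)\in\mathcal P^K$, the streams are independent and stream $k$ is i.i.d.\ with law $\nu_k$. The hypotheses are
\[
H_0:\text{every $\nu_k$ is null},\qquad H_1:\text{some $\nu_k$ is not null}.
\]
An instance is \emph{sparse} if at most one of its laws is not null.

\subsection{Information measures}
Let $D$ denote relative entropy. For $\nu=P\times Q$, put $M=(P+Q)/2$ and $\nu^\circ=M\times M$. For $\gamma\ge0$ and $t>0$, define
\begin{align*}
J(\nu)&:=D(\nu\|\nu^\circ)=D(P\|M)+D(Q\|M),\\
H_\nu(\gamma)&:=\inf\{D(\mu\|\nu):\mu\in\mathcal P,\ J(\mu)\le\gamma\},\\
F_\nu(t)&:=tH_\nu(1/t).
\end{align*}
Thus $J\le\log4$ is twice the Jensen--Shannon divergence. The function $F_\nu$ is nondecreasing, and is positive exactly when $tJ(\nu)>1$. It is finite and continuous if $\nu\in\mathcal O$ (Lemma~\ref{le:H}).

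\subsection{Source selection, stopping time, and performance measure}
\begin{definition}[Active test]
Let $U$ be a random seed independent of the streams, and let $\mathcal F_n$ be generated by $U$ and the first $n$ selections and observations. A test consists of $\mathcal F_{n-1}$-measurable selections $\delta_n\in[K]$ and a stopping time $\tau\le\infty$ at which it rejects $H_0$. It has \emph{level $\alpha$} if $\PP_{\bnu}(\tau<\infty)\le\alpha$ throughout $H_0$. It is \emph{passive} if its selections depend only on $U$.
\end{definition}

Selections are continued arbitrarily after $\tau$, and $N_k(n)$ counts the selections of source $k$ up to time $n$. Tests with a fixed budget $n$ are included by taking $\tau\in\{n,\infty\}$.

A \emph{family} contains one level-$\alpha$ test for each $\alpha\in(0,1)$. Its exponent at horizon $t$ is
\[
\mathcal E(t,\bnu):=\liminf_{\alpha\to0}\frac1\ell\log\frac1{\PP_{\bnu}(\tau>t\ell)}.
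\]
We write $p_\alpha\dle\alpha^x$ if $\liminf_{\alpha\to0}\ell^{-1}\log(1/p_\alpha)\ge x$.

\begin{definition}[Profiles and guarantees]
A \emph{profile} $E$ consists of functions $E_k:(0,\infty)\times\mathcal O\to[0,\infty]$, $k\in[K]$, that are nondecreasing in the first argument. A family \emph{guarantees $E$ robustly} if, for all $k$, $\nu\in\mathcal O$, and $t'>t>0$,
\begin{equation}\label{eq:guarantee}
\sup_{\PP}\PP(\tau>t'\ell)\dle\alpha^{E_k(t,\nu)}.
\end{equation}
The supremum is over all joint laws of the streams under which stream $k$ is i.i.d.\ with law $\nu$. The family \emph{guarantees $E$ on sparse instances} if \eqref{eq:guarantee} holds, without the supremum, for each instance with $\nu_k=\nu$ and all other laws null.
\end{definition}

\begin{remark}[The two guarantees]
A robust guarantee says that an effect in one segment is found even if the other segments drift. A guarantee on sparse instances is weaker. A guarantee on all i.i.d.\ instances with $\nu_k=\nu$ lies between the two.
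\end{remark}

\section{Oracle Test}
Suppose an oracle names the source to be sampled, and its law is $\nu$. With probability about $\alpha^{tD(\mu\|\nu)}$, its first $t\ell$ pairs imitate another law $\mu$. If $tJ(\mu)<1$, such data are too likely under the null $\mu^\circ$ for a level-$\alpha$ test to reject. This explains the exponent $F_\nu(t)$. On our general space, the case $K=1$ of Theorem~\ref{thm:tradeoff}(i) and Corollary~\ref{co:gain}(i) shows that it is optimal for $\nu\in\mathcal O$, and that one test attains it for all $\nu$ and $t$.

For example, let $\nu^u=\mathrm{Ber}(\frac{1+u}2)\times\mathrm{Ber}(\frac{1-u}2)$ and $0<\epsilon<1$. Both $J$ and $D(\cdot\|\nu^\epsilon)$ are convex in the two Bernoulli parameters and invariant under $(p,q)\mapsto(1-q,1-p)$. Hence, for $t>1/J(\nu^\epsilon)$,
\begin{equation}\label{eq:binary}
F_{\nu^\epsilon}(t)=tD(\nu^u\|\nu^\epsilon),
\end{equation}
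where $u\in(0,\epsilon)$ solves $tJ(\nu^u)=1$.

Without the oracle, several sources can imitate other laws at once and compete for the budget.

\begin{definition}[Obstruction]
An \emph{obstruction} to a profile $E$ consists of $t>0$, a nonempty set $I\subseteq[K]$, and triples $(w_k,\mu_k,\nu_k)\in(0,\infty)\times\mathcal P\times\mathcal O$, $k\in I$, such that
\begin{gather}
\sum_{k\in I}w_k>t,\qquad\sum_{k\in I}w_kJ(\mu_k)<1,\label{eq:obs1}\\
w_kD(\mu_k\|\nu_k)<E_k(t,\nu_k)\quad\text{for all }k\in I.\label{eq:obs2}
\end{gather}
\end{definition}

Here source $k$ imitates $\mu_k$ for $w_k\ell$ samples. By \eqref{eq:obs2}, it cannot be abandoned during that time. By \eqref{eq:obs1}, these demands exceed the budget and still yield too little evidence to reject. We will show that nothing else can prevent a robust guarantee.

\section{Main Results}
\subsection{Proposed test}
Fix a countable algebra that generates the $\sigma$-field of $\mathcal X$. Let $\mathcal G$ be the countable set of simple functions over this algebra with rational values in $(-1,1)$. Let $\pi$ be a strictly positive probability mass function on $\mathcal G$. Define the bets, the wealth of source $k$, and its running maximum by
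\begin{align*}
e_g(x,y)&:=(1+g(x))(1-g(y)),\\
W_k(m)&:=\sum_{g\in\mathcal G}\pi(g)\prod_{i=1}^me_g(Z_{k,i}),\\
S_k(m)&:=\max_{0\le i\le m}\log W_k(i)\ \ge0.
\end{align*}
With $A:=\ell+\sqrt{2K\ell}+K$, the stopping rule is
\begin{equation}\label{eq:stop}
\tau:=\inf\Big\{n\ge1:\sum_{k=1}^KS_k(N_k(n))\ge A\Big\}.
\end{equation}
Note that $A/\ell\to1$.

The selection rule is specified by \emph{boundaries} $c_k(t,w)\in[0,\infty]$, for $t>0$ and $w\ge0$. They are nonincreasing in $t$ and satisfy $c_k(t,0)=0$. We call them \emph{feasible} if
\begin{equation}\label{eq:feasible}
\sum_{k=1}^Kw_k>t\quad\Longrightarrow\quad\sum_{k=1}^Kc_k(t,w_k)\ge1.
\end{equation}
After $m$ samples, source $k$ is \emph{open} for horizon $t$ if $S_k(m)\ge Ac_k(t,m/A)$. Its \emph{deadline} $d_k(m)$ is the infimum of the horizons for which it is open, with $\inf\emptyset=\infty$. A \emph{deadline test} stops according to \eqref{eq:stop} and selects
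\[
\delta_{n+1}=\argmin_{k\in[K]}d_k(N_k(n)),
\]
breaking ties by the smallest index. The deadline is a monotone function of $S_k(m)$, so this rule is measurable.

We use two choices of boundaries. The \emph{deadline test for a profile $E$} takes, for $w>0$,
\begin{multline}\label{eq:boundary}
c_k(t,w):=\inf\{wJ(\mu):\mu\in\mathcal P,\ \nu\in\mathcal O,\\
wD(\mu\|\nu)<E_k(t,\nu)\}.
\end{multline}
These boundaries are feasible if $E$ has no obstruction. Indeed, if \eqref{eq:feasible} failed, near-minimizers in \eqref{eq:boundary} would form an obstruction with $I=\{k:w_k>0\}$.

The \emph{proportional test} has a parameter $\rho\in(0,1]$. With $a_\rho:=1+(K-1)\rho$, it takes
\begin{equation}\label{eq:propboundary}
c_k(t,w):=\frac{a_\rho w}{t}\,\mathbf 1\{w>\rho t/a_\rho\}.
\end{equation}
To check \eqref{eq:feasible}, suppose $\sum_kw_k>t$. Since $K\rho\le a_\rho$, some $w_k$ exceeds $\rho t/a_\rho$. Those that do so sum to more than $t-(K-1)\rho t/a_\rho=t/a_\rho$, as required. The deadlines are $d_k(m)=a_\rho m/\max\{S_k(m),\rho A\}$, so the rule is simply
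\[
\delta_{n+1}=\argmin_{k\in[K]}\frac{N_k(n)}{\max\{S_k(N_k(n)),\,\rho A\}}.
\]
Each source is sampled in proportion to its evidence, subject to the floor $\rho A$. The rule uses no horizon, gap, or information about the alternative. For $\rho=1$ it is round robin until it stops.

\subsection{Main theorems}
We begin with three lemmas, proved in Appendix~\ref{a:lemmas}. The first separates validity from source selection.

\begin{lemma}[Level]\label{le:level}
For every selection rule, \eqref{eq:stop} has level $\alpha$.
\end{lemma}

The second controls the lower tail of each wealth process. Put $\psi_\nu(g,s):=-\log\int e_g^{-s}\,d\nu$ for $s\ge0$.

\begin{lemma}[Slow growth is unlikely]\label{le:tail}
Let stream $k$ be i.i.d.\ with law $\nu\in\mathcal P$, and let $\gamma,m_0>0$. For all $g\in\mathcal G$ and $s\ge0$,
\begin{multline}\label{eq:maximal}
\PP(\exists m\ge m_0:S_k(m)\le\gamma m)\\
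\le\pi(g)^{-s}e^{-m_0[\psi_\nu(g,s)-s\gamma]}.
\end{multline}
Moreover,
\begin{equation}\label{eq:dual}
\sup_{g\in\mathcal G,\,s\ge0}\,[\psi_\nu(g,s)-s\gamma]\ge H_\nu(\gamma).
\end{equation}
\end{lemma}

The third holds for every realization of the streams. It reduces a late rejection to $K$ events that each involve only one stream.

\begin{lemma}[Scheduling]\label{le:schedule}
Consider a deadline test with feasible boundaries, and let $t>0$. If $\tau>tA+K+1$, then for every $k$ there is an integer $m\in[1,tA+K]$ with $S_k(m)<Ac_k(t,m/A)$.
\end{lemma}

\begin{theorem}[Attainable profiles]\label{thm:region}
Let $E$ be a profile.
\begin{itemize}
\item[(i)] Some family guarantees $E$ robustly if and only if $E$ has no obstruction.
\item[(ii)] If $E$ has no obstruction, its deadline test guarantees it robustly. On every instance and for all $t'>t$, this test also satisfies
\[
\mathcal E(t',\bnu)\ge\sum_{k:\,\nu_k\in\mathcal O}E_k(t,\nu_k).
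\]
\item[(iii)] If some family guarantees $E$ on sparse instances, then $\max\{E-1,0\}$ has no obstruction.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{a:region}. Deadline tests thus form a complete class: one of them matches all robust guarantees of any given family. By (iii), they also match all its source-wise guarantees in the i.i.d.\ model up to one factor of $\alpha$. An obstruction involves a single horizon, so robust guarantees that are attainable at each horizon separately are attainable at all horizons together.

In the next theorem, both directions are exact in the i.i.d.\ model.

\begin{theorem}[Delay versus reliability]\label{thm:tradeoff}
Let $\rho\in(0,1]$.
\begin{itemize}
\item[(i)] The proportional test has level $\alpha$ and stops almost surely under $H_1$. For every instance, $\alpha\in(0,1)$, $t>0$, $g_k\in\mathcal G$, and $s_k\ge0$,
\begin{multline}\label{eq:finite}
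\PP_{\bnu}(\tau>a_\rho tA+K+1)\\
\le\prod_{k=1}^K\pi(g_k)^{-s_k}e^{-\rho A[t\psi_{\nu_k}(g_k,s_k)-s_k]}.
\end{multline}
Consequently, with $a=a_\rho$, for all $\bnu$ and $t$,
\begin{equation}\label{eq:target}
\mathcal E(at,\bnu)\ge\rho\sum_{k=1}^KF_{\nu_k}(t).
\end{equation}
\item[(ii)] Let $K\ge2$ and $0<a<a_\rho$. For every sufficiently large $t$, no family satisfies \eqref{eq:target} on all sparse instances supported on two given points, even if it is designed for this $t$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{a:tradeoff}. The bound \eqref{eq:finite} is informative at every level. Take $\rho=1/K$, a source $k$, and a bet $g$ with $\psi:=\psi_{\nu_k}(g,1)>0$. Then, with probability at least $1-\beta$,
\[
\tau\le K+1+\frac2\psi\Big(A+K\log\frac1{\beta\pi(g)}\Big).
\]
The choice $\rho=1/K$ is also singled out by the following comparison.

\begin{corollary}[Gain of adaptivity]\label{co:gain}
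Let $\nu\in\mathcal O$, $j\in[K]$, and $t>0$.
\begin{itemize}
\item[(i)] The largest exponent at horizon $t$ that a family can guarantee on all instances in which at least $j$ sources have law $\nu$ is $(j/K)F_\nu(t)$. One family, depending on $\nu$, attains this for all $j$ and $t$.
\item[(ii)] For $j=1$, the largest such exponent among passive families is $F_\nu(t/K)$.
\item[(iii)] Let $K\ge2$. The smallest $a$ for which one family has $\mathcal E(at,\bnu)\ge K^{-1}\sum_kF_{\nu_k}(t)$ for all $\bnu$ and $t$ is $2-1/K$. Among passive families it is $K$.
\end{itemize}
\end{corollary}

Letting $\rho$ vanish recovers the first-order optimality studied in \cite{Chernoff,SWJ,DS}, and we can now say what that criterion costs. Put $J^*(\bnu):=\max_kJ(\nu_k)$.

\begin{corollary}[The price of an optimal mean]\label{co:fragile}
\leavevmode
\begin{itemize}
\item[(i)] With $\rho=\min\{1,\ell^{-1/2}\}$, the proportional test has $\EE_{\bnu}[\tau]/\ell\to1/J^*(\bnu)$ throughout $H_1$. No family has a smaller lower limit.
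\item[(ii)] Let $K\ge2$, and suppose a family attains this limit on every sparse instance in $H_1$. Let $\bnu\in\mathcal O^K$ have a source with law $R\times R$, where $R$ is not a point mass. Then $\PP_{\bnu}(\tau>t\ell)=\alpha^{o(1)}$ for every $t>0$.
\end{itemize}
\end{corollary}

Both corollaries are proved in Appendix~\ref{a:corollaries}.

\begin{remark}[The correction in Theorem~\ref{thm:region}(iii) cannot be dropped]
Let $K\ge2$, $\nu=\nu^{1/2}$, and $t_0=1/J(\nu)$. By \eqref{eq:binary}, $F_\nu(t)\sim c(t-t_0)^2$ as $t\downarrow t_0$, for some $c>0$. Put $w=32F_\nu(t)$ and draw $\lceil w\ell\rceil$ pairs from each source. Then run the oracle test on fresh pairs from the source with the largest sum of $\mathbf 1\{x=1\}-\mathbf 1\{y=1\}$. On a sparse instance containing $\nu$, Hoeffding's inequality bounds the chance of a wrong choice by $K\alpha^{F_\nu(t)}$. The exponent at horizon $t$ is therefore at least $F_\nu(t-Kw)\sim F_\nu(t)$. For $t$ near $t_0$, this exceeds the bound $F_\nu(t)/K$ of Corollary~\ref{co:gain}(i). Hence some profiles guaranteed on sparse instances do have obstructions.
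\end{remark}

\section{Conclusion}
We reduced the error exponents of active nonparametric two-sample testing to a scheduling problem. This gives an exact description of robust source-wise guarantees for overlapping laws. In the i.i.d.\ model it gives the exact trade-off $a=1+(K-1)\rho$, and shows that adaptive sampling lowers the cost of not knowing the alternative from $K$ to $2-1/K$. We have not determined the exact set of profiles attainable on i.i.d.\ instances, where Theorem~\ref{thm:region} leaves one factor of $\alpha$. We have also not addressed the cost of computing the mixture wealth. Lemma~\ref{le:schedule} uses no two-sample structure, and may be useful for other global nulls.

\onecolumn
\section{Appendix}
We prove the three lemmas in Appendix~\ref{a:lemmas}, the theorems in Appendices~\ref{a:region} and~\ref{a:tradeoff}, and the corollaries in Appendix~\ref{a:corollaries}. Appendix~\ref{a:technical} contains the properties of $H_\nu$ and the change of measure used in the converses. We use Ville's inequality \cite{Ville}: a nonnegative supermartingale started at $1$ has supremum at least $x$ with probability at most $1/x$.

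\subsection{Proofs of the lemmas}\label{a:lemmas}
\subsubsection{Proof of Lemma~\ref{le:level}}
Under $R\times R$, the mean of $e_g$ is $1-(\int g\,dR)^2\le1$. Hence, under $H_0$, each $W_k$ is a nonnegative supermartingale in its own sample count. By Ville's inequality, the independent variables $\sup_mS_k(m)$ are stochastically dominated by standard exponential variables. Their sum is therefore dominated by $\chi^2_{2K}/2$. On $\{\tau<\infty\}$ this sum is at least $A$, whatever the selections. The bound $\PP(\chi^2_d\ge d+2\sqrt{dx}+2x)\le e^{-x}$ \cite[Lemma~1]{LM}, with $d=2K$ and $x=\ell$, completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{le:tail}}
Write $\Delta=\psi_\nu(g,s)-s\gamma$. If $\Delta\le0$, then \eqref{eq:maximal} is trivial. Otherwise, consider the mean-one martingale
\[
V_m=e^{m\psi_\nu(g,s)}\prod_{i=1}^me_g(Z_{k,i})^{-s}.
\]
If $S_k(m)\le\gamma m$, then $\pi(g)\prod_{i\le m}e_g(Z_{k,i})\le e^{\gamma m}$. For $m\ge m_0$ this gives $V_m\ge\pi(g)^se^{m_0\Delta}$, and Ville's inequality proves \eqref{eq:maximal}.

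To prove \eqref{eq:dual}, we first construct a measurable bet for each $s>0$. Let $p,q\le1$ be the densities of $P,Q$ with respect to $\lambda=P+Q$. For $\theta>0$, put
\[
f_1=\theta p^{1/(1+s)},\qquad f_2=\theta^{-1}q^{1/(1+s)},\qquad f=\frac{f_1+f_2}2,\qquad z_i(\theta)=\int f_if^s\,d\lambda.
\]
The functions $z_i$ are positive and continuous. For $\theta\ge1$ we have $z_1\ge2^{-s}\theta^{1+s}$ and $z_2\le2\theta^{s-1}$, so $z_1>z_2$ for large $\theta$. By symmetry, $z_1<z_2$ for small $\theta$. Choose $\theta$ with $z_1=z_2=z$. Let $h=(f_1-f_2)/(f_1+f_2)$, and let $\mu$ be the pair law with marginal densities $f_1f^s/z$ and $f_2f^s/z$. Since $1+h=f_1/f$, $1-h=f_2/f$, $p=(f_1/\theta)^{1+s}$, and $q=(\theta f_2)^{1+s}$,
\[
\frac{d\mu}{d\mu^\circ}=e_h,\qquad\frac{d\mu}{d\nu}=\frac{e_h^{-s}}{z^2}.
\]
Integrating the second identity gives $\psi_\nu(h,s)=-2\log z$. Taking logarithms in both and integrating against $\mu$ then gives
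\begin{equation}\label{eq:identity}
\psi_\nu(h,s)=D(\mu\|\nu)+sJ(\mu)\ge H_\nu(J(\mu))+sJ(\mu).
\end{equation}

Next we approximate $h$. For rational $\eta\in(0,1)$, we have $e_{(1-\eta)h}\ge(1-\eta)^2e_h$. The function $(1-\eta)h$ is a limit in $\lambda$-measure of members of $\mathcal G$ bounded in absolute value by $1-\eta$. Bounded convergence, followed by $\eta\to0$, shows that
\[
\sup_{g\in\mathcal G}\psi_\nu(g,s)\ge\psi_\nu(h,s).
\]

It remains to choose $s$. If $H_\nu(\gamma)=0$, take $s=0$. Suppose $H_\nu(\gamma)>0$, so that $\gamma<J(\nu)$. If $\nu\in\mathcal O$, the finite convex function $H_\nu$ has a subgradient $-s$ at $\gamma$, and $s>0$ because $H_\nu(J(\nu))=0$. The right side of \eqref{eq:identity} is then at least $H_\nu(\gamma)+s\gamma$, as required. If $\nu\notin\mathcal O$, the marginals of $\mu\ll\nu$ are mutually singular, so $J(\mu)=\log4$. Then $\psi_\nu(h,s)-s\gamma\ge s(\log4-\gamma)$, which tends to infinity with $s$.\qed

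\subsubsection{Proof of Lemma~\ref{le:schedule}}
Let $n=\lfloor tA\rfloor+K+1$, so that $\tau>n$. Suppose that at some time $i\le n-1$ no source is open for $t$. Then $m=N_k(i)$ has the required property for each $k$; it is positive because an unsampled source is always open.

Otherwise, at each of the times $0,\ldots,n-1$, some source has deadline at most $t$. Hence so does the source selected next. Fix $u$ with $t<u<(n-K)/A$. Since the boundaries are nonincreasing in the horizon, each of the first $n$ selections goes to a source that is open for $u$ just before it is sampled. Put $m_k=\max\{N_k(n)-1,0\}$. Considering the last selection of source $k$, or using $c_k(u,0)=0$ if there is none, we obtain
\[
S_k(N_k(n))\ge S_k(m_k)\ge Ac_k(u,m_k/A).
\]
Moreover, $\sum_km_k/A\ge(n-K)/A>u$. By \eqref{eq:feasible}, $\sum_kS_k(N_k(n))\ge A$. This contradicts $\tau>n$.\qed

\subsection{Proof of Theorem~\ref{thm:region}}\label{a:region}
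\subsubsection{Proof of (ii) and of sufficiency in (i)}
Fix $k$ and $\nu\in\mathcal O$, and let stream $k$ be i.i.d.\ with law $\nu$. We first show that for every $\eta>0$ there is $C=C(\nu,\eta)\ge1$ such that
\begin{equation}\label{eq:uniform}
\PP(S_k(m)\le\gamma m)\le Ce^{-m(H_\nu(\gamma)-\eta)}\qquad\text{for all }m\ge1,\ \gamma>0.
\end{equation}
On $(0,\infty)$, the function $H_\nu$ is bounded, monotone, and continuous. Hence there is a finite grid in $(0,\log4]$ such that every $\gamma\in(0,\log4]$ has a grid point $\gamma'\ge\gamma$ with $H_\nu(\gamma')\ge H_\nu(\gamma)-\eta/2$. At each grid point, use \eqref{eq:dual} to choose $(g,s)$ with $\psi_\nu(g,s)-s\gamma'\ge H_\nu(\gamma')-\eta/2$. Then \eqref{eq:maximal} gives \eqref{eq:uniform}, with $C$ the largest of the finitely many values $\pi(g)^{-s}$. For $\gamma>\log4$, the claim is trivial because $H_\nu(\gamma)=0$.

Now suppose $E$ has no obstruction, so that the boundaries \eqref{eq:boundary} are feasible. Fix $t'>t$. For small $\alpha$ we have $t'\ell\ge tA+K+1$, and Lemma~\ref{le:schedule} gives
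\[
\{\tau>t'\ell\}\subseteq B_k:=\bigcup_{1\le m\le tA+K}\{S_k(m)<Ac_k(t,m/A)\}.
\]
We claim that $\PP(B_k)\dle\alpha^{E_k(t,\nu)}$. We may assume $E_k(t,\nu)>0$. Taking $\mu=\nu$ in \eqref{eq:boundary} then shows that $c_k(t,w)$ is finite.

Fix $m$, and put $w=m/A$ and $\gamma=c_k(t,w)/w$. The $m$th event in $B_k$ is $\{S_k(m)<\gamma m\}$, which is empty if $\gamma=0$. If $\gamma>0$, then by \eqref{eq:boundary} every $\mu$ with $J(\mu)<\gamma$ satisfies $wD(\mu\|\nu)\ge E_k(t,\nu)$. Continuity of $H_\nu$ gives $mH_\nu(\gamma)\ge AE_k(t,\nu)$. By \eqref{eq:uniform} and a union bound,
\[
\PP(B_k)\le(tA+K)\,C\exp\{-AE_k(t,\nu)+\eta(tA+K)\}.
\]
Letting $\alpha\to0$ and then $\eta\to0$ proves the claim.

The event $B_k$ depends only on stream $k$, so the guarantee is robust. On an instance the events $B_k$ are independent, and $\{\tau>t'\ell\}$ lies in their intersection. The exponents therefore add. The level is $\alpha$ by Lemma~\ref{le:level}.

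\subsubsection{Proof of necessity in (i)}
Take an obstruction and any family. Fix $t'$ with $t<t'<\sum_{k\in I}w_k$, and put $n=\lfloor t'\ell\rfloor$ and $m_k=\lfloor w_k\ell\rfloor$. Define a law $\QQ$ with independent entries as follows. For $k\in I$, the first $m_k$ entries of stream $k$ have law $\mu_k$, and its later entries have law $\mu_k^\circ$. Streams outside $I$ are i.i.d.\ with a fixed null law.

Compare $\QQ$ with the null instance obtained by replacing each $\mu_k$ by $\mu_k^\circ$. The cost in Lemma~\ref{le:change} is at most $\sum_{k\in I}w_kJ(\mu_k)<1$, so $\QQ(\tau>n)\to1$.

For small $\alpha$ we have $n<\sum_{k\in I}m_k$, so some $k\in I$ has $N_k(n)\le m_k$. Hence there are a fixed $k\in I$ and a sequence $\alpha\to0$ along which
\[
G=\{\tau>n,\ N_k(n)\le m_k\}
\]
has $\QQ$-probability at least $1/(2K)$. Let $\PP$ agree with $\QQ$, except that stream $k$ is i.i.d.\ with law $\nu_k$. On $G$, the cost of this change is at most $w_kD(\mu_k\|\nu_k)$. By Lemma~\ref{le:change}, along the sequence,
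\[
\PP(\tau>t'\ell)\ge\alpha^{w_kD(\mu_k\|\nu_k)+o(1)}.
\]
In view of \eqref{eq:obs2}, the family does not guarantee $E$ robustly.

\subsubsection{Proof of (iii)}
Take an obstruction to $\max\{E-1,0\}$, and construct $\QQ$, $k$, and $G$ as above. This time, make stream $k$ i.i.d.\ with law $\nu_k$, and also make each stream $j\in I\setminus\{k\}$ i.i.d.\ with law $\mu_j^\circ$. The result is a fixed sparse instance. On $G$, the cost is at most
\[
w_kD(\mu_k\|\nu_k)+\sum_{j\in I\setminus\{k\}}w_jJ(\mu_j)<w_kD(\mu_k\|\nu_k)+1<E_k(t,\nu_k).
\]
By Lemma~\ref{le:change}, the family does not guarantee $E$ on this instance.\qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{a:tradeoff}
\subsubsection{Proof of achievability}
The level is $\alpha$ by Lemma~\ref{le:level}. Apply Lemma~\ref{le:schedule} to the boundaries \eqref{eq:propboundary} at horizon $a_\rho t$. If $\tau>a_\rho tA+K+1$, then every source $k$ has an $m>\rho tA$ with $S_k(m)<m/t$. These $K$ events are independent. Bounding each by \eqref{eq:maximal}, with $m_0=\rho tA$ and $\gamma=1/t$, gives \eqref{eq:finite}.

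To obtain \eqref{eq:target}, apply \eqref{eq:finite} at $t_\alpha=(a_\rho t\ell-K-1)/(a_\rho A)$, which tends to $t$. For fixed $(g_k,s_k)$, this gives
\[
\mathcal E(a_\rho t,\bnu)\ge\rho t\sum_{k=1}^K\big[\psi_{\nu_k}(g_k,s_k)-s_k/t\big].
\]
Now take suprema and use \eqref{eq:dual}.

Finally, if $\nu_k$ is not null, then $H_{\nu_k}(\gamma)>0$ for small $\gamma>0$. By \eqref{eq:dual}, some $(g_k,s_k)$ has $\psi_{\nu_k}(g_k,s_k)>0$. Set $s_j=0$ for $j\ne k$ and let $t\to\infty$ in \eqref{eq:finite}. This gives $\PP_{\bnu}(\tau=\infty)=0$.

\subsubsection{Proof of the converse}
We show that a weak signal at one source draws samples away from a strong signal at another. Use the binary laws $\nu^u$ of \eqref{eq:binary}, and note that $(\nu^u)^\circ=\nu^0$. Put $\nu^*=\nu^{1/2}$ and $B=D(\nu^0\|\nu^*)\in(0,\infty)$. By \eqref{eq:binary}, $F_{\nu^*}(t)/t\to B$ as $t\to\infty$.

Fix $\eta\in(0,1)$ and $t>2$, and suppose a family satisfies \eqref{eq:target} at this $t$ on all sparse binary instances. Choose $u$ with $J(\nu^u)=(1+\eta)/t$, and put
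\[
w=t\,\frac{1-\eta}{1+\eta},\qquad m=\lfloor w\ell\rfloor,\qquad n=\lfloor at\ell\rfloor.
\]
Under $\QQ$, let all entries be independent. The first $m$ entries of stream $1$ have law $\nu^u$, and every other entry has law $\nu^0$. Since $wJ(\nu^u)=1-\eta$, Lemma~\ref{le:change} gives $\QQ(\tau>n)\to1$.

The event $\{\tau>n,\ N_1(n)\le m\}$ does not depend on the entries of stream $1$ after the $m$th. Its $\QQ$-probability therefore equals its probability under the instance $(\nu^u,\nu^0,\ldots,\nu^0)$. This tends to zero by \eqref{eq:target}, because $F_{\nu^u}(t)>0$. Hence
\[
\QQ(\tau>n,\ N_1(n)>m)\to1.
\]
In particular, $at>w$. On this event, some $k\ge2$ has $N_k(n)\le v\ell$, where $v=(at-w)/(K-1)$. So, for a fixed $k\ge2$ and along a sequence $\alpha\to0$, the event $G=\{\tau>n,\ N_k(n)\le v\ell\}$ has $\QQ$-probability at least $1/(2K)$.

Compare $\QQ$ with the sparse instance that has $\nu^*$ at source $k$ and $\nu^0$ elsewhere. On $G$, the cost is at most $wJ(\nu^u)+vB\le1+vB$. Lemma~\ref{le:change} and \eqref{eq:target} give $\rho F_{\nu^*}(t)\le1+vB$, that is,
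\[
\rho\,\frac{F_{\nu^*}(t)}t\le\frac1t+\frac B{K-1}\Big(a-\frac{1-\eta}{1+\eta}\Big).
\]
The left side tends to $\rho B$. If $a<1+(K-1)\rho$ and $\eta$ is small enough, the inequality fails for all large $t$.\qed

\subsection{Proofs of the corollaries}\label{a:corollaries}
\subsubsection{Proof of Corollary~\ref{co:gain}}
Throughout, $n=\lfloor t\ell\rfloor$.

(i) Consider the profile with $E_k(t,\nu)=F_\nu(t)/K$, and $E_k(t,\nu')=0$ for $\nu'\ne\nu$. Suppose it has an obstruction at horizon $t$. Then $\nu_k=\nu$ for all $k\in I$. Let $w=\sum_{k\in I}w_k>t$. Let $\bar\mu$ be the pair law whose marginals are the averages of those of the $\mu_k$, with weights $w_k/w$. By convexity, $wJ(\bar\mu)<1$ and $wD(\bar\mu\|\nu)<F_\nu(t)$. Thus $F_\nu(w)<F_\nu(t)$, contradicting monotonicity. So there is no obstruction. Theorem~\ref{thm:region}(ii) and continuity of $F_\nu$ now give the exponent $(j/K)F_\nu(t)$.

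Conversely, take any family and any $\mu$ with $tJ(\mu)<1$ and $D(\mu\|\nu)<\infty$. Let $\QQ$ be the instance $(\mu,\ldots,\mu)$. Its cost relative to $(\mu^\circ,\ldots,\mu^\circ)$ is at most $tJ(\mu)$, so $\QQ(\tau>n)\to1$. The $j$ least sampled sources receive at most $jn/K$ samples in total. Hence, for some fixed set $I$ of size $j$, the event
\[
\Big\{\tau>n,\ \sum_{k\in I}N_k(n)\le jn/K\Big\}
\]
has $\QQ$-probability bounded away from zero along a sequence. Change the laws of the sources in $I$ to $\nu$. By Lemma~\ref{le:change}, the exponent on the resulting instance is at most $(j/K)tD(\mu\|\nu)$. By continuity of $H_\nu$, the infimum over $\mu$ is $(j/K)F_\nu(t)$.

(ii) Round robin attains $F_\nu(t/K)$, by Theorem~\ref{thm:tradeoff}(i) with $\rho=1$. Conversely, take a passive family. For some $k$ and along a sequence, the event $G_0=\{N_k(n)\le n/K\}$ has probability at least $1/K$, whatever the law of the streams. Take $\mu$ with $(t/K)J(\mu)<1$ and $D(\mu\|\nu)<\infty$. Let $\QQ$ have law $\mu$ at source $k$ and null laws elsewhere. By Lemma~\ref{le:change}, $\QQ(G_0\cap\{\tau\le n\})\to0$. Now change source $k$ to $\nu$ and apply the same lemma to $G_0\cap\{\tau>n\}$. The exponent is at most $(t/K)D(\mu\|\nu)$, and the infimum over $\mu$ is $F_\nu(t/K)$.

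(iii) The first claim is Theorem~\ref{thm:tradeoff} with $\rho=1/K$. For passive families, round robin shows that $a=K$ suffices. Conversely, take a non-null $\nu\in\mathcal O$. Part (ii) requires $F_\nu(at/K)\ge F_\nu(t)/K>0$ for every $t>1/J(\nu)$. This forces $a\ge K$.\qed

\subsubsection{Proof of Corollary~\ref{co:fragile}}
(i) Fix $t_0>1/J^*(\bnu)$ and a source $k$ attaining $J^*(\bnu)$. By \eqref{eq:dual}, there are $g$ and $s$ such that $\psi:=\psi_{\nu_k}(g,s)$ satisfies $t_0\psi>s$. Integrating \eqref{eq:finite} over $t\ge t_0$, with $s_j=0$ for $j\ne k$, gives
\[
\EE_{\bnu}[\tau]\le K+1+a_\rho A\Big(t_0+\frac{\pi(g)^{-s}}{\rho A\psi}\Big).
\]
Since $a_\rho\to1$ and $\rho A\to\infty$, we get $\limsup\EE_{\bnu}[\tau]/\ell\le t_0$. Now let $t_0\downarrow1/J^*(\bnu)$.

The lower bound is the usual one. Take any level-$\alpha$ test with $\EE_{\bnu}[\tau]<\infty$. Let $\Lambda_\tau$ be the log-likelihood ratio of $\bnu$ against $(\nu_1^\circ,\ldots,\nu_K^\circ)$ at time $\tau$. Then $\alpha\ge\EE_{\bnu}[e^{-\Lambda_\tau}]$. Jensen's inequality and Wald's identity give
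\begin{equation}\label{eq:wald}
\ell\le\sum_{k=1}^KJ(\nu_k)\,\EE_{\bnu}[N_k(\tau)]\le J^*(\bnu)\,\EE_{\bnu}[\tau].
\end{equation}

(ii) Say $\nu_1=R\times R$. Choose a bounded $h$ with $\int h\,dR=0$ and $\int h^2\,dR>0$. For small $u>0$, let $\mu_1$ be the pair law whose marginals have densities $1+uh$ and $1-uh$ with respect to $R$. Then $\mu_1^\circ=\nu_1$ and $0<J(\mu_1)\le2u^2\int h^2\,dR$. Take $u$ so small that $tJ(\mu_1)<1$. For $k\ge2$, Lemma~\ref{le:H} provides a null law $\mu_k$ with $D(\mu_k\|\nu_k)<\infty$.

Let $\QQ$ be the sparse instance $(\mu_1,\ldots,\mu_K)$. By \eqref{eq:wald}, $\EE_\QQ[N_1(\tau)]\ge\ell/J(\mu_1)$ for small $\alpha$. By assumption, $\EE_\QQ[\tau]=(1+o(1))\ell/J(\mu_1)$. Hence $\sum_{k\ge2}\EE_\QQ[N_k(\tau)]=o(\ell)$. With $n=\lfloor t\ell\rfloor$, Lemma~\ref{le:change} also gives $\QQ(\tau>n)\to1$. By Markov's inequality, for every $\eta>0$,
\[
\QQ\Big(\tau>n,\ \sum_{k\ge2}N_k(n)\le\eta\ell\Big)\to1.
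\]
On this event, the cost relative to $\PP_{\bnu}$ is at most $C=tJ(\mu_1)+\eta\max_{k\ge2}D(\mu_k\|\nu_k)$. Thus $\PP_{\bnu}(\tau>t\ell)\ge\alpha^{C+o(1)}$. Letting $\eta\to0$ and $u\to0$ makes $C$ arbitrarily small.\qed

\subsection{Technical lemmas}\label{a:technical}
\begin{lemma}[Properties of $H_\nu$]\label{le:H}
The function $H_\nu$ is convex and nonincreasing, and $H_\nu(\gamma)>0$ if and only if $\gamma<J(\nu)$. If $\nu\in\mathcal O$, some null law $\mu$ has $D(\mu\|\nu)<\infty$. In that case, $H_\nu$ is bounded on $[0,\infty)$ and continuous on $(0,\infty)$.
\end{lemma}
\begin{proof}
Identify a pair law with its two marginals. By joint convexity of relative entropy, $J(\mu)$ and $D(\mu\|\nu)$ are convex in these marginals. Hence $H_\nu$ is convex. It is clearly nonincreasing, and it vanishes for $\gamma\ge J(\nu)$.

If $H_\nu(\gamma)=0$, there are $\mu_i$ with $J(\mu_i)\le\gamma$ and $D(\mu_i\|\nu)\to0$. By Pinsker's inequality, their marginals converge to those of $\nu$ in total variation. Joint lower semicontinuity of relative entropy gives $J(\nu)\le\gamma$.

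If $\nu\in\mathcal O$, the measure $P\wedge Q$ has mass $b>0$. Then $R=(P\wedge Q)/b$ satisfies $D(R\times R\|\nu)\le2\log(1/b)$. So $H_\nu$ is bounded, and a finite convex function is continuous on $(0,\infty)$.
\end{proof}

\begin{lemma}[Change of measure]\label{le:change}
Fix a family of tests and $T>0$, and let $n=\lfloor T\ell\rfloor$. For each $\alpha$, let $\QQ$ and $\PP$ be laws under which all entries $Z_{k,i}$ are independent, with marginal laws $\QQ_{k,i}$ and $\PP_{k,i}$. Assume that these marginals belong to a finite set that does not depend on $\alpha$. Define the \emph{cost} as
\[
\frac1\ell\sum_{k=1}^K\sum_{i=1}^{N_k(n)}D(\QQ_{k,i}\|\PP_{k,i}).
\]
Let $G\in\mathcal F_n$ be events on which the cost is at most a constant $C<\infty$.
\begin{itemize}
\item[(a)] If $\QQ(G)$ is bounded away from zero along a sequence $\alpha\to0$, then $\PP(G)\ge\alpha^{C+o(1)}$ along that sequence.
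\item[(b)] If $\PP$ is a null instance and $C<1$, then $\QQ(G\cap\{\tau\le n\})\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
On $G$, no entry with infinite divergence is read by time $n$, so the indicator of $G$ does not depend on such entries. We may therefore replace their $\QQ$-laws by their $\PP$-laws without changing $\QQ(G)$. All divergences are then finite.

Let $\xi_{k,i}=\log\frac{d\QQ_{k,i}}{d\PP_{k,i}}(Z_{k,i})$. Under $\QQ$, these variables are independent and integrable, with means $D(\QQ_{k,i}\|\PP_{k,i})$. The seed and the selection rule are the same under both laws. Hence the log-likelihood ratio on $\mathcal F_n$ is $\Lambda=\sum_k\sum_{i\le N_k(n)}\xi_{k,i}$.

Split each stream according to the finitely many possible values of $(\QQ_{k,i},\PP_{k,i})$, and apply the strong law of large numbers to each part. This shows that
\[
\frac1\ell\max_{m\le n}\Big|\sum_{i=1}^m\big(\xi_{k,i}-D(\QQ_{k,i}\|\PP_{k,i})\big)\Big|\to0
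\]
in $\QQ$-probability, for each $k$. Therefore, for every $\eta>0$,
\[
\PP(G)\ge\EE_\QQ\big[e^{-\Lambda}\mathbf 1_G\big]\ge e^{-(C+\eta)\ell}\big(\QQ(G)-o(1)\big).
\]
This proves (a). If (b) failed, then (a) applied to $G\cap\{\tau\le n\}$ would give $\alpha\ge\PP(\tau\le n)\ge\alpha^{C+o(1)}$ along a sequence. This is impossible when $C<1$.
\end{proof}

\end{document}
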